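# On the limits of MAX-k-CUT rounding for graphs whose ϑ-function is close to two

Claude

*Autonomous unpublished manuscript*

**Abstract**

If a graph $G$ satisfies $\vartheta(\bar G)\le 2+\varepsilon$, the rounding scheme of Frieze and Jerrum assigns $k$ colours to its vertices so that few edges are 'defect' (have endpoints of the same colour). De Klerk, Pasechnik and Warners expressed the expected fraction of defect edges through the volume of a spherical simplex. We ask how far any method can improve on this guarantee when $k\varepsilon$ is small.

For all $k\ge2$ and $\varepsilon\le 1/k$, we show that the fraction of defect edges in an optimal colouring is $(\Theta(k\varepsilon))^{(k-1)/2}$ in the worst case, with absolute implied constants. If $k\to\infty$ and $k\varepsilon\to0$, this fraction and the Frieze–Jerrum guarantee both equal
$$\left((1+o(1))\,\frac{k\varepsilon}{\pi e}\right)^{(k-1)/2}.$$
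In that limit no rounding scheme can save more than $o(k)$ colours in the worst case. The main tool is a Šidák-type inequality for odd Lipschitz functions, which we derive from the Borsuk–Ulam theorem. Assuming the Unique Games Conjecture, the same lower bounds hold for polynomial time algorithms on graphs that are almost homomorphic to an odd cycle.

**Keywords:** Graph colouring, MAX-$k$-CUT, semidefinite programming, Lovász $\vartheta$-function, Gaussian noise stability, Borsuk–Ulam theorem

## 1 Introduction

The Lovász number $\vartheta(\bar G)$ [20] is a polynomial time computable lower bound on the chromatic number of a graph $G=(V,E)$. Its optimal solutions are the input to the colouring algorithm of Karger *et al.* [17], and are closely related to the vectors used in the MAX-$k$-CUT algorithm of Frieze and Jerrum [10]. De Klerk, Pasechnik and Warners [6] applied the Frieze–Jerrum rounding directly to a solution of the $\vartheta$-problem. If $\vartheta(\bar G)=2+\varepsilon$, their algorithm leaves each edge defect with probability $kI_k(\rho)$. Here $\rho=-1/(1+\varepsilon)$, and $I_k(\rho)$ is the relative volume of a spherical simplex. They evaluated $I_3$ in closed form, and found the asymptotics of $I_k(\rho)$ for fixed $\rho$ and large $k$.

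To measure the room for improvement, let $D_k(\varepsilon)$ be the supremum, over all graphs with $\vartheta(\bar G)\le2+\varepsilon$, of the smallest fraction of defect edges in an assignment of $k$ colours. Then $D_k(\varepsilon)\le kI_k(\rho)$, and no algorithm, whatever its running time, can guarantee less than $D_k(\varepsilon)$.

Equality here amounts to the Standard Simplex Conjecture of Isaksson and Mossel [15] for negative correlation. It holds for $k=2$ by a theorem of Borell [5], and Heilman [14] recently proved it for $k=3$ and $\rho\ge-\frac12$. The companion conjecture for positive correlation is false for large $k$, as shown by Lu [22]. García-Soriano and Miyauchi [11] showed that the worst case of the Frieze–Jerrum analysis is at $\rho=-1/(k-1)$. The relaxation of Frieze and Jerrum never produces smaller inner products than this, but the algorithm in [6] uses the entire range $-1<\rho<0$. Our subject is the end of this range near $-1$.

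Two lower bounds are available there. The first applies an isoperimetric inequality to the largest colour class, as in the work of Feige *et al.* [8] on vector colourings. It gives $k^{-2-2/\varepsilon}$, which is exponentially small in $1/\varepsilon$. The second, which we regard as folklore, uses a net in the Borsuk graph on $S^{k-1}$, a graph that is not $k$-colourable (see [21]). One defect edge in such a net is a fraction $(c\varepsilon)^{(k-1)/2}$ of all edges. This is the correct power of $\varepsilon$ for fixed $k$. At $\varepsilon=1/k$, however, both arguments give only $e^{-O(k\ln k)}$, whereas the rounding achieves $e^{-\Theta(k)}$.

We show that it is the lower bounds that are weak. For all $k\ge2$ and $0<\varepsilon\le1/k$ we prove
$$e^{-5k^{2/3}(\ln k)^{1/3}}\left(\frac{k\varepsilon}{e(\pi+k\varepsilon)}\right)^{\frac{k-1}2}\le D_k(\varepsilon)\le kI_k(\rho)\le \sqrt e\,k^{3/2}\left(\frac{k\varepsilon}{e\pi}\right)^{\frac{k-1}2}. \tag{1}$$
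This gains a factor $k^{(1/2-o(1))k}$ on the folklore bound, and it identifies the constant $1/(\pi e)$ when $k\to\infty$ and $k\varepsilon\to0$. For $1/k\le\varepsilon\le1$ we obtain a weaker estimate, which still improves on the isoperimetric bound if $k\varepsilon$ grows slowly. We do not prove the exact equality $D_k(\varepsilon)=kI_k(\rho)$, and our results give no new hardness for the approximation ratio of MAX-$k$-CUT on general graphs.

The proof uses a lower bound on the Gaussian measure of the set where $m$ odd Lipschitz functions are all small. For linear functions this is Šidák's inequality [29]. For nonlinear ones, Gromov's waist theorem [12] leads to the measure of a Euclidean ball, which loses a factor of about $m^{m/2}$. We need the measure of a cube. To get it, we combine the known argument by Borsuk–Ulam and Crofton (see [13]) with Hadamard's determinant inequality, used as in Besicovitch's volume estimate for cubes [3].

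### Outline of this paper

Section 2 identifies $D_k(\varepsilon)$ with a Gaussian partition problem, and Section 3 estimates $I_k(\rho)$ uniformly in $k$ and $\rho$. The inequality for odd Lipschitz functions is proved in Section 4 and applied to partitions in Section 5. We derive (1) in Section 6. Sections 7 and 8 give consequences for graphs of bounded degree and for hardness of approximation. Two reductions of a standard type are carried out in the appendices.

## 2 Defect edges and partitions of Gaussian space

Throughout, $k\ge2$, $\varepsilon>0$ and
$$\rho=\frac{-1}{1+\varepsilon},\qquad \delta=1+\rho=\frac{\varepsilon}{1+\varepsilon}.$$
A *$k$-colouring* is any assignment of $k$ colours to the vertices, and may have defect edges. Graphs are finite and simple, with at least one edge.

The number $\vartheta(\bar G)$ is the least $\kappa\ge2$ for which some matrix $U\succeq0$ with unit diagonal has $U_{ij}=-1/(\kappa-1)$ on all edges [17]. We may mix $U$ with the identity matrix. Hence $\vartheta(\bar G)\le2+\varepsilon$ holds exactly when there are unit vectors $v_j$ with $v_i^Tv_j=\rho$ on all edges.

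Standard Gaussian vectors $X,Y\in\mathbb R^n$ are *$\rho$-correlated* if they are jointly Gaussian and $\mathbb E XY^T=\rho I$. A *fractional partition* is a measurable map $f:\mathbb R^n\to[0,1]^k$ with $\sum_if_i=1$. Define
$$\Gamma_k(\varepsilon)=\inf_{n,f}\ \sum_{i=1}^k\mathbb E\,f_i(X)f_i(Y), \tag{2}$$
where $X,Y$ are $\rho$-correlated and $f$ ranges over all fractional partitions.

Every $f$ gives a rounding scheme. Draw a matrix $A$ with independent standard normal entries, and give vertex $j$ colour $i$ with probability $f_i(Av_j)$, independently for all $j$. An edge is then defect with probability equal to the sum in (2). The Frieze–Jerrum scheme is the case where $n=k$ and $f$ selects the largest coordinate. Thus
$$D_k(\varepsilon)\le\Gamma_k(\varepsilon)\le kI_k(\rho),\qquad I_k(\rho)=\mathbb E\,F(X_1,Y_1)^{k-1}, \tag{3}$$
where $F$ is the joint distribution function of $(X_1,Y_1)$.

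The following lemma supplies our examples. It adapts the discretisation of Feige and Schechtman [9], with an extra step to make all inner products on edges exactly equal. The proof is in Appendix 1.

**Lemma 2.1** *Let $0<\eta\le\Gamma_k(\varepsilon)/3$. There is a graph $G=(V,E)$ with $\vartheta(\bar G)\le2+\varepsilon$ and maximum degree at most $50\eta^{-3}\ln k$, in which every $k$-colouring has at least*
$$(\Gamma_k(\varepsilon)-3\eta)\max\{|E|,\ \eta^{-2}|V|\}$$
*defect edges.*

Letting $\eta\to0$ and using (3), we get the following. (If $\Gamma_k(\varepsilon)=0$, then (3) alone suffices.)

**Corollary 2.1** $D_k(\varepsilon)=\Gamma_k(\varepsilon)$.

**Remark 2.1** For $k=2$, Borell's theorem [5] now gives $D_2(\varepsilon)=\frac12-\frac1\pi\arcsin\frac1{1+\varepsilon}$. So the constant $1/\pi$ in the MAX-CUT bound of Balla, Janzer and Sudakov [2] is optimal for $\vartheta$. Juliano [16] proved the corresponding statement for the vector chromatic number.

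**Remark 2.2** We use the fraction of defect edges, not the approximation ratio, because $\vartheta$ gives no useful upper bound on the maximum $k$-cut. In particular, Lemma 8.1 of [6] does not hold for all graphs. The disjoint union of $K_4$ and four edges has a 3-cut with 9 edges, while that lemma allows only $80/9$. We do not use it.

## 3 A uniform analysis of the Frieze–Jerrum rounding

We need an estimate for $I_k(\rho)$ that remains valid as $\rho\to-1$.

**Lemma 3.1** *For all $k\ge2$ and $\varepsilon>0$,*
$$I_k(\rho)\le\sqrt{ek}\left(\frac{k\varepsilon}{\pi e}\right)^{(k-1)/2}.$$
*Moreover, $I_k(\rho)\le2(k\varepsilon)^{-1/\varepsilon}$ if $k\varepsilon$ exceeds an absolute constant.*

**Proof:** Write $X_1=S+T$ and $Y_1=S-T$. Then $S$ and $T$ are independent centred Gaussians, with variances $\delta/2$ and $1-\delta/2$. Given $S$, the event $\{X_1\le x,\ Y_1\le y\}$ confines $T$ to an interval of length $(x+y-2S)_+$.

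Put $(x+y)/2=h\sqrt{\delta/2}$, and let $N$ be standard normal. Bounding the density of $T$ by its maximum, we find
$$F(x,y)\le\sqrt{\frac{\delta}{\pi(1-\delta/2)}}\ \mathbb E(h-N)_+\le\sqrt{\frac{\varepsilon(1+h^2)}{\pi}}.$$
At the point $(x,y)=(X_1,Y_1)$ the variable $h$ is standard normal. With $m=k-1$, (3) therefore gives
$$I_k(\rho)\le(\varepsilon/\pi)^{m/2}\,\mathbb E(1+N^2)^{m/2}.$$
Now use $u^{m/2}\le(k/e)^{m/2}e^{mu/(2k)}$ for $u\ge0$, together with $\mathbb E\,e^{m(1+N^2)/(2k)}\le\sqrt{ek}$. This proves the first bound.

For the second, let $\Phi$ be the standard normal distribution function. Since $F(x,y)\le\Phi((x+y)/2)$, every $t>0$ satisfies
$$I_k(\rho)\le\Phi(t)^{k-1}+\Pr[S>t]\le e^{-(k-1)(1-\Phi(t))}+e^{-t^2/\varepsilon}.$$
Take $t^2=\ln(k\varepsilon)$. For large $t$ we have $1-\Phi(t)\ge2t^2e^{-t^2}$, and then both terms are at most $e^{-t^2/\varepsilon}$. □

## 4 A Šidák-type inequality for odd Lipschitz functions

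Let $\gamma_n$ denote the standard Gaussian measure on $\mathbb R^n$. For $s>0$, define $q(s)$ as the unique $q\in(0,1)$ with
$$s=\int_0^\infty\frac{dy}{\sqrt{q^{-2}e^{y^2}-1}}. \tag{4}$$
This is well defined, because the integral increases continuously from $0$ to $\infty$ as $q$ runs over $(0,1)$.

**Theorem 4.1** *Let $u_1,\dots,u_m:\mathbb R^n\to\mathbb R$ be odd and 1-Lipschitz, and let $s>0$. Then*
$$\gamma_n\{x:\ |u_i(x)|\le s,\ i=1,\dots,m\}\ \ge\ q(s)^m.$$

We start from a known form of the waist inequality (see [13]), and include its short proof. We write $\mathcal H^j$ for $j$-dimensional volume.

**Lemma 4.1** *Let $n\ge2$, and let $\Psi:\mathbb R^{n+m}\to\mathbb R^m$ be smooth and odd, with $0$ as a regular value. Then $Z=\Psi^{-1}(0)$ satisfies*
$$\int_Ze^{-\|z\|^2/2}\,d\mathcal H^n(z)\ge(2\pi)^{n/2}.$$

**Proof:** Let $Z_r$ be the intersection of $Z$ with the sphere of radius $r$ about the origin. By Sard's theorem, $Z_r$ is a compact manifold of dimension $n-1$ for almost all $r$. By the Borsuk–Ulam theorem, every great $m$-sphere meets $Z_r$ in at least two points.

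Crofton's formula [28] states that a uniformly random great $m$-sphere meets $Z_r$ in $2\mathcal H^{n-1}(Z_r)/\mathcal H^{n-1}(rS^{n-1})$ points on average. Hence $\mathcal H^{n-1}(Z_r)\ge\mathcal H^{n-1}(rS^{n-1})$.

The function $\|z\|$ is 1-Lipschitz on $Z$. By the coarea formula, the integral is therefore at least
$$\int_0^\infty e^{-r^2/2}\,\mathcal H^{n-1}(rS^{n-1})\,dr=(2\pi)^{n/2}.\qquad\square$$

**Proof of Theorem 4.1:** By adding a variable we may assume $n\ge2$. We may also assume that the $u_i$ are smooth. Indeed, convolution with an even kernel of small support preserves both hypotheses and changes the values arbitrarily little, and $q$ is continuous.

Put $q=q(s)$ and
$$\psi(y)=\int_0^y\big(q^{-2}e^{w^2}-1\big)^{-1/2}dw.$$
By (4), $\psi$ is an odd diffeomorphism from $\mathbb R$ onto $(-s,s)$. Apply Lemma 4.1 to the map
$$\Psi(x,y)=\big(u_i(x)-\psi(y_i)\big)_{i=1}^m,$$
whose derivative in $y$ is invertible everywhere. Its zero set is the graph of the functions $y_i(x)=\psi^{-1}(u_i(x))$ over the open set $K=\{x:\max_i|u_i(x)|<s\}$. Since $u_i$ is 1-Lipschitz,
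$$1+\|\nabla y_i\|^2\le1+\psi'(y_i)^{-2}=q^{-2}e^{y_i^2}.$$

Let $J$ be the matrix with rows $\nabla y_i^T$. By Hadamard's inequality, the volume element of the graph satisfies
$$\sqrt{\det(I_n+J^TJ)}=\sqrt{\det(I_m+JJ^T)}\le\prod_{i=1}^m\sqrt{1+\|\nabla y_i\|^2}\le q^{-m}e^{\|y\|^2/2}.$$
The last exponential cancels the Gaussian weight in $y$. Thus Lemma 4.1 yields
$$(2\pi)^{n/2}\le q^{-m}\int_Ke^{-\|x\|^2/2}dx,$$
which says that $\gamma_n(K)\ge q^m$. □

**Lemma 4.2** *For all $s>0$ one has $q(s)^{-2}\le1+\pi/(2s^2)$. For $s>1$ one also has $q(s)^{-2}\le1+\sinh^{-2}(s-1)$.*

**Proof:** Put $b=q(s)^{-2}-1$. The expression under the root in (4) is at least $be^{y^2}$. This gives $s\le\sqrt{\pi/(2b)}$, which is the first bound.

The same expression is at least $b+y^2$ on $[0,1]$, and at least $e^{y^2}/2$ on $[1,\infty)$. Hence
$$s\le\operatorname{arsinh}(b^{-1/2})+\sqrt2\,e^{-1/2}\le\operatorname{arsinh}(b^{-1/2})+1,$$
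which is the second bound. □

**Remark 4.1** For $m$ distinct coordinate functions, the measure in Theorem 4.1 is $(2\Phi(s)-1)^m$. By Lemma 4.2, $q(s)/(2\Phi(s)-1)=1-O(s^2)$ as $s\to0$. So the theorem is asymptotically sharp for small $s$.

## 5 A lower bound for all partitions

We will smooth a partition and use Theorem 4.1 to find many points $z$ at which each colour has comparable weight near $z$ and near $-z$. A colour that is heavy near one of these two points then causes defects. Combining smoothing with a two-function inequality in this way is in the spirit of Mossel and Neeman [24].

We need two known facts. The first is a logarithmic variant of the gradient bound of Bakry and Ledoux [1]. In both lemmas, $W$ is a standard Gaussian vector.

**Lemma 5.1** *Let $h:\mathbb R^n\to[0,1]$ be measurable, with $0<\mathbb Eh(W)<1$, and put $A(x)=\mathbb E\,h(x+W)$. Then $d=\sqrt{2\ln(1/A)}$ is 1-Lipschitz.*

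**Proof:** Fix $x$, and let $\nu$ have density $h(x+\cdot)/A(x)$ with respect to $\gamma_n$. Then $b=\nabla\ln A(x)$ is the mean of $\nu$. By Jensen's inequality,
$$e^{\|b\|^2}\le\int e^{b^Tw}d\nu(w)\le e^{\|b\|^2/2}/A(x).$$
So $\|b\|\le d(x)$, and it remains to note that $\nabla d(x)=-b/d(x)$. □

The second is Borell's reverse hypercontractive inequality [4], in the form given by Mossel *et al.* [26].

**Lemma 5.2** *Let $W,W'$ be $(-r)$-correlated, where $0\le r<1$. Let $h,h'$ take values in $[0,1]$ and have Gaussian means $e^{-a^2/2}$ and $e^{-b^2/2}$, where $a,b>0$. Then*
$$\mathbb E\,h(W)h'(W')\ge\exp\left(-\frac{(a+b)^2}{4(1-r)}-\frac{(a-b)^2}{4(1+r)}\right).$$

**Proof:** The case $r=0$ is an identity. Otherwise, reverse hypercontractivity states that the left side is at least $\|h\|_p\|h'\|_{p'}$ whenever $p,p'\in(0,1)$ and $(1-p)(1-p')=r^2$. We have $\|h\|_p\ge(\mathbb Eh)^{1/p}$, and similarly for $h'$. Now take
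$$p=\frac{(1-r^2)a}{a+rb},\qquad p'=\frac{(1-r^2)b}{b+ra}.\qquad\square$$

**Theorem 5.1** *Put $\ell=\sqrt{2\ln k}$. For all $t>0$ and $1\le R\le\sqrt{1+1/\varepsilon}$,*
$$\Gamma_k(\varepsilon)\ge q(t\sqrt\varepsilon)^{k-1}\exp\left(-(t+R\ell)^2-\frac{t^2}{R^2}\right).$$

**Proof:** Let $f$ be a fractional partition of $\mathbb R^n$. We may assume that all $f_i$ are bounded away from $0$ and $1$, by mixing $f$ with the constant partition and passing to the limit. Set
$$\sigma=R\sqrt\delta\le1,\qquad c=\frac{\sqrt{1-\sigma^2}}{\sigma}\le\frac1{R\sqrt\varepsilon},\qquad r=1-\frac1{R^2}.$$
Let $W,W'$ be $(-r)$-correlated, and let $Z$ be an independent standard Gaussian vector. Then
$$X=\sigma(cZ+W),\qquad Y=\sigma(-cZ+W')$$
are standard Gaussian, with correlation $-1+\sigma^2(1-r)=\rho$. Define
$$A_i(x)=\mathbb E\,f_i(\sigma(x+W)),\qquad d_i=\sqrt{2\ln(1/A_i)},$$
$$u_i(z)=\frac{R\sqrt\varepsilon}{2}\big(d_i(cz)-d_i(-cz)\big).$$
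The functions $u_i$ are odd, and they are 1-Lipschitz by Lemma 5.1. By Theorem 4.1, the set
$$K=\{z:\ |u_i(z)|\le t\sqrt\varepsilon,\ i=1,\dots,k-1\}$$
has measure at least $q(t\sqrt\varepsilon)^{k-1}$. Note that no condition is imposed on colour $k$.

Fix $z\in K$ and condition on $Z=z$. For each colour $i$, Lemma 5.2 applies to $\mathbb E\,f_i(X)f_i(Y)$, with $a=d_i(cz)$ and $b=d_i(-cz)$. There are two cases.

Suppose first that some $i\le k-1$ has $\max\{A_i(cz),A_i(-cz)\}\ge1/k$. For this colour $\min\{a,b\}\le\ell$, and $|a-b|\le2t/R$ because $z\in K$. Therefore
$$\frac{(a+b)^2}{4(1-r)}+\frac{(a-b)^2}{4(1+r)}\le R^2\left(\ell+\frac tR\right)^2+\frac{t^2}{R^2}=(t+R\ell)^2+\frac{t^2}{R^2}.$$

Otherwise, since $\sum_iA_i=1$, both $A_k(cz)$ and $A_k(-cz)$ exceed $1/k$. For colour $k$ we then have $a,b\le\ell$, and the same expression equals
$$\frac{a^2+2rab+b^2}{2(1-r^2)}\le\frac{\ell^2}{1-r}=R^2\ell^2.$$

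In both cases, the conditional expectation of $\sum_if_i(X)f_i(Y)$ is at least $\exp(-(t+R\ell)^2-t^2/R^2)$. Integrating over $K$ completes the proof. □

## 6 Results for MAX-k-CUT

**Theorem 6.1** *The inequalities (1) hold for all $k\ge2$ and $0<\varepsilon\le1/k$.*

**Proof:** The upper bounds follow from (3) and Lemma 3.1. For the lower bound, we use Corollary 2.1 and Theorem 5.1 with
$$t=\sqrt{k/2},\qquad R=(k/\ln k)^{1/6}.$$
This choice is allowed, since $1\le R^2\le k\le1/\varepsilon$. Lemma 4.2 gives
$$q(t\sqrt\varepsilon)^2\ge\frac{k\varepsilon}{\pi+k\varepsilon}.$$
Write $L=k^{2/3}(\ln k)^{1/3}$, so that $L\ge1$. Then
$$(t+R\ell)^2+\frac{t^2}{R^2}=\frac k2+2L+2k^{1/3}(\ln k)^{2/3}+\frac L2\le\frac{k-1}2+5L.\qquad\square$$

**Corollary 6.1**

1. *For $k\ge2$ and $\varepsilon\le1/k$, both $D_k(\varepsilon)$ and $kI_k(\rho)$ are $(\Theta(k\varepsilon))^{(k-1)/2}$, with absolute implied constants.*
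2. *If $k\to\infty$ and $k\varepsilon\to0$, both are $\big((1+o(1))k\varepsilon/(\pi e)\big)^{(k-1)/2}$.*
3. *In the same limit, there is $k'=k+o(k)$ with $k'I_{k'}(\rho)\le D_k(\varepsilon)$.*

**Proof:** For the first two statements, raise (1) to the power $2/(k-1)$.

For the third, put $b(j)=(j\varepsilon/(\pi e))^{(j-1)/2}$. By (1), $D_k(\varepsilon)\ge e^{-o(k)}b(k)$. By Lemma 3.1, $jI_j(\rho)\le e^{o(k)}b(j)$ for $k\le j\le2k$. In this range we eventually have
$$\frac{b(j+1)}{b(j)}\le\sqrt{\frac{(j+1)\varepsilon}{\pi}}\le\frac12,$$
so $o(k)$ additional colours suffice. □

Thus, in this limit, the Frieze–Jerrum rounding with $k+o(k)$ colours has a worst-case guarantee at least as good as that of an optimal $k$-colouring.

### Larger values of ε

**Theorem 6.2** *If $1/k\le\varepsilon\le1$, then*
$$D_k(\varepsilon)\ge\exp\left(-\frac{17\ln^2(ek\varepsilon)}{\varepsilon}\right).$$

**Proof:** Use Theorem 5.1 with $R=1$ and $t=s/\sqrt\varepsilon$, where $s=2+\frac12\ln(k\varepsilon)$. We have $\sinh(s-1)\ge\sqrt{k\varepsilon}$, so Lemma 4.2 gives $q(s)^{k-1}\ge e^{-1/(2\varepsilon)}$.

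Furthermore, $s\le2\ln(ek\varepsilon)$ and $\ln k\le\varepsilon^{-1}\ln(ek\varepsilon)$. Hence
$$(t+\ell)^2+t^2\le3t^2+4\ln k\le16\,\varepsilon^{-1}\ln^2(ek\varepsilon).\qquad\square$$

This improves on $k^{-2-2/\varepsilon}$ when $\ln^2(ek\varepsilon)=o(\ln k)$. It does not match the second bound of Lemma 3.1, whose exponent has only the first power of the logarithm.

## 7 Approximate colouring of graphs with bounded degree

The colouring procedure in [6, Section 10] looks for an assignment with at most $n/2$ defect edges, where $n=|V|$. For fixed $\vartheta(\bar G)=\kappa>2$ and maximum degree $\Delta$, it needs $\tilde O(\Delta^{1-2/\kappa})$ colours. If $\kappa=2+1/\ln\Delta$, the power $\Delta^{1-2/\kappa}$ is less than $\sqrt e$. We now show that the number of colours required is nevertheless of order $\ln\Delta$.

**Theorem 7.1** *Let $\Delta$ be sufficiently large, and consider graphs with maximum degree at most $\Delta$ and $\vartheta(\bar G)\le2+1/\ln\Delta$. On each of them, the Frieze–Jerrum rounding with $\lceil\ln\Delta\rceil$ colours leaves at most $n/2$ defect edges in expectation. On some of them, every colouring with $\lfloor\frac1{10}\ln\Delta\rfloor$ colours leaves at least $\Delta^{1/4}n$ defect edges.*

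**Proof:** Put $\varepsilon=1/\ln\Delta$. For $k=\lceil\ln\Delta\rceil$, Lemma 3.1 gives
$$kI_k(\rho)\le\Delta^{-\frac12\ln(\pi e)+o(1)}\le1/\Delta,$$
and there are at most $n\Delta/2$ edges.

For $k=\lfloor\frac1{10}\ln\Delta\rfloor$, Theorem 6.1 gives
$$\Gamma_k(\varepsilon)\ge\Delta^{-\frac1{20}\ln(e(10\pi+1))-o(1)}\ge4\Delta^{-1/4},$$
because $\ln(e(10\pi+1))<4.5$. Apply Lemma 2.1 with $\eta=\Delta^{-1/4}$. The resulting graph has maximum degree at most $50\Delta^{3/4}\ln k\le\Delta$. □

## 8 Graphs that are almost homomorphic to an odd cycle

The examples of Lemma 2.1 have no good colouring at all. We now consider instances where a good colouring exists but is hard to find.

Let $g\ge3$ be odd, and set $\varepsilon_g=1/\cos(\pi/g)-1$. An edge-weighted graph of total weight one is *$\eta$-close to $C_g$* if some map from its vertices to the cycle $C_g$ sends edges of total weight at least $1-\eta$ to edges. For $k\ge3$, such a graph has a $k$-colouring with defect weight at most $\eta$.

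**Theorem 8.1** *Fix $k\ge2$ and an odd $g\ge3$, and put $\rho=-\cos(\pi/g)$.*

1. *Given a graph that is $\eta$-close to $C_g$, one can find in randomised polynomial time a $k$-colouring with expected defect weight at most $kI_k(\rho)+o(1)$, as $\eta\to0$.*
2. *Assume the Unique Games Conjecture [18]. For every $\eta>0$, it is NP-hard to distinguish graphs that are $\eta$-close to $C_g$ from graphs in which every $k$-colouring has defect weight at least $D_k(\varepsilon_g)-\eta$.*

The proof is given in Appendix 2.

Since $\varepsilon_g\sim\pi^2/(2g^2)$, Corollary 6.1 evaluates both thresholds. If $k\to\infty$ and $k/g^2\to0$, with $\eta\to0$ taken first, each of them is
$$\left((1+o(1))\frac{\pi k}{2eg^2}\right)^{(k-1)/2}.$$

## 9 Conclusions

We have shown that the Frieze–Jerrum rounding of the $\vartheta$-function is optimal up to a factor $e^{o(k)}$ in the fraction of defect edges, when $k\to\infty$ and $k(\vartheta(\bar G)-2)\to0$. In this range the obstruction is topological, and it concerns all colour classes together.

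Two gaps remain. For fixed $k\ge3$, our bounds do not determine the constant in front of $\varepsilon^{(k-1)/2}$. For large $k\varepsilon$, the extra logarithm in Theorem 6.2 arises because $1-q(s)$ decays only exponentially. It would disappear if Šidák's inequality held unchanged for nonlinear functions, which we have not been able to prove.

**Conjecture 9.1** *Theorem 4.1 remains true with $2\Phi(s)-1$ in place of $q(s)$.*

## Appendix 1: Proof of Lemma 2.1

Write $\Gamma=\Gamma_k(\varepsilon)$, and note that $\eta\le1/3$.

**Step 1: a fixed inner product on the sphere.** For a measurable $k$-colouring of $S^{N-1}$, let $P(t)$ be the probability that a uniformly random pair with inner product $t$ is monochromatic. We claim that there are $N\ge3$ and $\rho'\in(-1,\rho)$ such that $P(\rho')\ge\Gamma-\eta$ for every colouring.

Expand the colour classes in spherical harmonics. The Funk–Hecke formula and Laplace's integral for the Gegenbauer polynomials [27] give
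$$P(t)=\mathbb E\,H\big(t+\mathrm i\,\xi\sqrt{1-t^2}\big),\qquad H(z)=\sum_{j\ge0}w_jz^j.$$
Here $w_j\ge0$ is the total squared norm of the components of degree $j$, so $\sum_jw_j=1$. The variable $\xi$ is one coordinate of a uniform point on $S^{N-2}$.

All such functions $H$ satisfy $|H|\le1$ on the closed unit disc, and $|H'(z)|\le(1-|z|)^{-2}$ in its interior. So there is an open neighbourhood $\mathcal U$ of $\rho$, independent of $N$ and of the colouring, on which $|H(z)-H(\rho)|\le\eta/4$. Fix a real $\rho'<\rho$ in $\mathcal U$.

Let $\tau$ be the cosine of the angle between $\rho$-correlated vectors in $\mathbb R^N$. Extending the colouring along rays, we see from (2) that $\mathbb EP(\tau)\ge\Gamma$. As $N\to\infty$, we have $\tau\to\rho$ and $\xi\to0$ in probability. For large $N$, therefore, both $P(\rho')$ and $\mathbb EP(\tau)$ lie within $\eta/2$ of $H(\rho)$. This proves the claim.

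**Step 2: sampling.** Partition $S^{N-1}$ into $M$ cells of equal measure and diameter at most $\beta$ (see [9]), where $\beta$ is small. The cells will be the vertices.

Put $B=\lceil2\eta^{-2}\ln k\rceil$. Draw $BM$ independent random pairs with inner product $\rho'$, and record the two cells of each pair. The two cells are distinct for small $\beta$. We use Step 1, Hoeffding's inequality and a union bound over the $k^M$ colourings of the cells. With probability at least
$$1-k^Me^{-2\eta^2BM}\ge7/8,$$
every colouring makes at least $(\Gamma-2\eta)BM$ samples monochromatic.

Delete each sample that shares a cell with more than $16B/\eta$ other samples, or shares both cells with another sample. A given sample shares a cell with at most $4B$ others in expectation. So the first event has probability at most $\eta/4$.

Given one point of a pair, the other is uniform on a sphere of dimension $N-2\ge1$. It lies in a given cell with probability at most $\omega(\beta)$, where $\omega(\beta)\to0$ as $\beta\to0$. The second event thus has probability at most $2B\omega(\beta)$, which is at most $\eta/4$ for small $\beta$.

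With probability at least $1/2$, at most $\eta BM$ samples are deleted. Hence some outcome gives a simple graph in which every $k$-colouring has at least $(\Gamma-3\eta)BM$ defect edges. We have $BM\ge\max\{|E|,\eta^{-2}|V|\}$. The maximum degree is at most
$$d=16B/\eta+1\le50\eta^{-3}\ln k,$$
and this bound does not depend on $\beta$.

**Step 3: equalising the inner products.** Choose a point in each cell, and let $U_0$ be the Gram matrix of these points. On edges, its entries are within $2\beta$ of $\rho'$.

Let $Q$ be the symmetric matrix supported on the edges for which $U_0+Q$ equals $\rho'$ on all edges. Its absolute row sums are at most $2\beta d$, so $Q+2\beta dI\succeq0$. The matrix
$$U=\frac{U_0+Q+2\beta dI}{1+2\beta d}$$
is therefore positive semidefinite with unit diagonal. It equals $\rho'/(1+2\beta d)$ on every edge. For small $\beta$ this value is at most $\rho$, so $\vartheta(\bar G)\le2+\varepsilon$. □

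## Appendix 2: Proof of Theorem 8.1

**The algorithm.** Denote the edge weights by $w_{ij}$. Minimise $\sum w_{ij}(U_{ij}-\rho)_+$ over all $U\succeq0$ with unit diagonal, to within an additive error $\eta$.

The cycle $C_g$ can be placed on the unit circle so that adjacent vertices have inner product $\rho$. Hence the optimum is at most $2\eta$. In the computed solution, the edges with $U_{ij}>\rho+\sqrt\eta$ have total weight at most $3\sqrt\eta$.

The function $I_k$ is continuous, and it is nondecreasing by Slepian's inequality. So the Frieze–Jerrum rounding leaves expected defect weight at most $kI_k(\rho+\sqrt\eta)+3\sqrt\eta$.

**Functions with small influences.** The hardness proof follows Khot *et al.* [19] and Dinur *et al.* [7]. Write $\Gamma=\Gamma_k(\varepsilon_g)$.

Let $P$ be the operator on functions on $\mathbb Z_g^L$ that adds an independent random $\pm1$ to each coordinate. In one coordinate, its nontrivial eigenvalues lie in $[\rho,|\rho|]$. Let $T_\lambda$ keep each coordinate with probability $\lambda$ and resample it otherwise. The influence $\mathrm{Inf}_j$ of a function is its expected variance in coordinate $j$.

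Expand a function in a real orthonormal product eigenbasis of $P$. Its *Gaussian analogue* is obtained by replacing the nonconstant basis functions of each coordinate by independent standard normal variables. We use the following invariance principle [25], as stated in [7, Theorem 3.8].

> For $\lambda<1$ and $\beta>0$ there is $\tau>0$, independent of $L$, with the following property. If $h:\mathbb Z_g^L\to[0,1]$ and all influences of $T_\lambda h$ are at most $\tau$, then the Gaussian analogue of $T_\lambda h$ is within $L^2$-distance $\beta$ of a $[0,1]$-valued function.

We claim that for each $\eta>0$ there are $\lambda<1$ and $\tau>0$ such that
$$\sum_i\langle h_i,Ph_i\rangle\ge\Gamma-\eta \tag{5}$$
whenever $h:\mathbb Z_g^L\to[0,1]^k$ satisfies $\sum_ih_i=1$ and $\mathrm{Inf}_j(T_\lambda h_i)\le\tau$ for all $i,j$.

Choose $\lambda$ so that $|\rho|^j(1-\lambda^{2j})\le\eta/2$ for all $j$. Since $\sum_i\|h_i\|_2^2\le1$, replacing $h$ by $T_\lambda h$ changes the sum in (5) by at most $\eta/2$. The new sum equals $\sum_i\mathbb E\,Q_i(X)Q_i(Y)$, where $Q_i$ is the Gaussian analogue of $T_\lambda h_i$. Here the coordinate pairs $(X_j,Y_j)$ are independent, with correlations $\mu_j\in[\rho,|\rho|]$.

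We have $\sum_iQ_i=1$. The fractional partition $f_i=Q_i^+/\sum_lQ_l^+$ satisfies $|f_i-Q_i|\le2\sum_lQ_l^-$. By the invariance principle, replacing $Q$ by $f$ changes the sum by at most $\eta/2$ if $\tau$ is small enough.

Finally, write
$$X_j=\alpha_jX_j'+\sqrt{1-\alpha_j^2}\,V_j,\qquad Y_j=\alpha_jY_j'+\sqrt{1-\alpha_j^2}\,V_j,\qquad \alpha_j^2=\frac{1-\mu_j}{1-\rho},$$
where $X',Y'$ are $\rho$-correlated and $V$ is an independent standard Gaussian vector. Conditioning on $V$ and using (2) gives $\sum_i\mathbb Ef_i(X)f_i(Y)\ge\Gamma$. This proves (5).

**The reduction.** Take a unique game on a simple regular bipartite graph with sides $\mathcal A$ and $\mathcal B$, labels $1,\dots,L$ and permutations $\pi_{ab}$. A labelling $\Lambda$ satisfies the constraint $ab$ if $\Lambda(a)=\pi_{ab}(\Lambda(b))$. The conjecture states that for each $\zeta>0$ there is $L$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$.

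Our graph has vertex set $\mathcal B\times\mathbb Z_g^L$. To draw an edge, choose a uniform $a\in\mathcal A$, independent uniform neighbours $b,b'$ of $a$, and a uniform $x\in\mathbb Z_g^L$. Obtain $y$ from $x$ by one step of $P$, and join $(b,x\circ\pi_{ab})$ to $(b',y\circ\pi_{ab'})$. The weight of an edge is its probability.

If $\Lambda$ has value at least $1-\zeta$, the map $(b,x)\mapsto x_{\Lambda(b)}$ shows that the graph is $2\zeta$-close to $C_g$.

Conversely, suppose that some $k$-colouring has defect weight less than $\Gamma-2\eta$. Let $h_i^b$ be the indicator of colour $i$ on $\{b\}\times\mathbb Z_g^L$, and put $h_i^a(x)=\mathbb E_b\,h_i^b(x\circ\pi_{ab})$. The defect weight equals $\mathbb E_a\sum_i\langle h_i^a,Ph_i^a\rangle$. So (5) fails for at least a fraction $\eta$ of the vertices $a$.

Give each such $a$ a label $j$ with $\mathrm{Inf}_j(T_\lambda h_i^a)>\tau$ for some $i$. Influences are convex and at most one. Hence at least a fraction $\tau/2$ of the neighbours $b$ of $a$ satisfy
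$$\mathrm{Inf}_{\pi_{ab}^{-1}(j)}(T_\lambda h_i^b)\ge\tau/2.$$

The influences of $T_\lambda h_i^b$ sum to at most $1/(1-\lambda)$. So each $b$ has at most $2k/(\tau(1-\lambda))$ coordinates with influence at least $\tau/2$ for some colour. Label $b$ with a random one of them. In expectation, this labelling has value at least $\eta\tau^2(1-\lambda)/(4k)$, which does not depend on $L$.

Choose $\zeta$ smaller than both this number and $\eta$. Since $\eta$ is arbitrary and $\Gamma=D_k(\varepsilon_g)$, the theorem follows. □
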